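# Mixing Points on a Circle in the Best Possible Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ labeled "dots" on a circle is mixed by moving one dot at a time to a uniformly random spot between its neighbors. Suppose that the sequence of dots to be moved may be chosen freely, but must be fixed in advance. We show that, for fixed $0<\varepsilon<1$, the least number of moves which brings the $n$ gaps within total variation distance $\varepsilon$ of uniform, from every start, is
$$\frac{n^3}{8\pi^2}\Big(\log n-2\log\big(2\,\mathrm{erf}^{-1}(\varepsilon)\big)+o(1)\Big).$$
This is attained by alternating between odd and even dots for all but $o(n^3)$ of the moves. A random sequence, chosen independently of the dots' positions, can save at most $O(n^3)$ moves. The lower bound uses an auxiliary chain of three non-colliding walkers to follow the areas of triangles.

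## 1 Introduction

A Gibbs sampler is usually analyzed with a random coordinate updated at each step, but any prearranged order of updates preserves the same distribution. A lower bound for the random order therefore leaves open whether the moves themselves are slow or merely badly scheduled. Settling this requires a bound for all orders, including those which are aperiodic or neglect parts of the system for a long time.

Randall and Winkler studied a sampler on a continuous space in which a random one of $n$ dots is moved to a uniform point between its neighbors. On an interval they found the mixing time to be $\Theta(n^3\log n)$ [11], and Caputo, Labbé and Lacoin later proved cutoff [1]. On a circle they placed the mixing time of the gaps between $cn^3$ and $c'n^3\log n$ [12]; Smith [13] treated a generalization of that chain. For related discrete models on the circle, Lacoin found the limit profile of the exclusion process [7], and Defant proved cutoff for adjacent transpositions [2]. All of this work concerns random updates.

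For shuffling a row of $n$ cards by fair adjacent swaps, Wilson [14] observed that alternating odd and even sweeps halves his upper bound, and Nam and Nestoridi [9] proved a twofold speedup for a systematic scan. The work closest to ours is that of Platnick and Anand [10]. They showed that the best of all sequences of swaps on a path has length $(1/24+o(1))\,n^3\log n$. Their lower bound applies Jensen's inequality to a positive height profile pinned at the ends of the path. On a circle there is no such profile: the slowest modes form a plane, they change sign, and a schedule can move their zeros around.

Here we solve the scheduling problem for dots on a circle, including its second-order term. Fix a real $s$ and allow $\frac{n^3}{8\pi^2}(\log n+s)$ moves. Then the least worst-case distance from uniform, over all deterministic schedules, tends to
$$\mathrm{erf}\big(\tfrac12e^{-s/2}\big).$$
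The upper bound is Theorem 1 and the lower bound is Theorem 4; inverting the limit gives the formula in the abstract. Theorem 3 extends the lower bound on the number of moves, with error $O(n^3)$, to random schedules that do not look at the dots. Thus the logarithm in the upper bound of [12] is necessary, and no such change of order removes it.

Our main tool, Theorem 2, bounds a determinant associated with an arbitrary product of adjacent averagings on a cycle. It also limits the speed of gossip on a ring, where rates for particular periodic sequences were computed in [8]. Its ingredients are the non-colliding paths of Karlin and McGregor [5], a logarithmic test functional in the manner of Donsker and Varadhan [3], and Gross's two-point inequality [4]. The second-order term requires, in addition, a study of the schedules for which this bound is nearly tight.

The upper bound uses more familiar ideas. We borrow the two-phase coupling from [11, 12], the short block phases from [6, 10], and the comparison with a tilted measure from [7].

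## 2 n Dots on a Schedule

We give the circle circumference $n$ and label the dots in order by $\mathbb Z_n$. The state is the vector $u$ of gaps, where $u(i)$ is the distance from dot $i$ to dot $i+1$. Moving dot $k$ splits $u(k-1)+u(k)$ between these two gaps in proportions $\lambda$ and $1-\lambda$, where $\lambda$ is a fresh uniform variable on $[0,1]$.

Each move preserves the uniform distribution $\sigma$ on states. Write $\mathrm{av}$ for the average of a vector's coordinates. A sample from $\sigma$ is $v=y/\mathrm{av}\,y$, where the $y(i)$ are independent standard exponentials. It satisfies
$$\mathbb Ev(i)=1,\qquad \mathbb Ev(i)^p\le p!\quad(p=2,3),\qquad \mathrm{Var}\langle g,v\rangle\le\|g\|^2\quad(g\in\mathbb R^n).$$
Norms are Euclidean for vectors and operator norms for matrices. Products and ratios of vectors are coordinatewise.

A *schedule* is a deterministic sequence $k_1,\dots,k_N$ of dots. Its *distance* is the supremum, over starting states, of the total variation distance between $\sigma$ and the state after these moves. Let $d_n(N)$ be the least distance of a schedule of length $N$. It is non-increasing in $N$.

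In expectation, move $t$ applies the matrix $P_t$ which replaces coordinates $k_t-1$ and $k_t$ by their average. The *matrix of the schedule* is $M=P_N\cdots P_1$. Put
$$e_0(x)=\big(\cos(2\pi x/n),\ \sin(2\pi x/n)\big),$$
and let $\Phi$ be the $n\times2$ matrix with rows $\sqrt{2/n}\,e_0(x)$. Its columns are orthonormal. Throughout,
$$\gamma=\frac{4\pi^2}{n^3},\qquad T=\Big\lfloor\frac{n^3}{8\pi^2}(\log n+s)\Big\rfloor,\qquad\text{so that}\quad e^{-2\gamma T}\sim\frac{e^{-s}}n .$$
The constants $c,C>0$ are absolute in Lemmas 1 and 2 and Theorem 3. Elsewhere they may depend on parameters held fixed as $n\to\infty$.

Call $f\in\mathbb R^n$ *unimodal* if every set $\{f>a\}$ is an arc of $\mathbb Z_n$, possibly empty or full. Replacing two adjacent entries by a common value between them preserves unimodality, since it can only move an end of such an arc by one site.

**Lemma 1.** *Suppose that $w\ge0$ on an arc and $w\le0$ off it. Put $\hat w=|\mathrm{av}\,w|+\|\mathrm{av}(we_0)\|$. Then for $1/n\le\theta\le1$,*
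$$\mathrm{av}|w|\le C\big(\theta^{-2}\hat w+(\theta\,\mathrm{av}\,w^2)^{1/2}\big).$$

*Proof.* Choose half-integers $a,b$ at the ends of the arc, and a sign, so that
$$q(x)=\pm\sin\frac{\pi(x-a)}n\,\sin\frac{\pi(x-b)}n$$
satisfies $qw\ge0$. As $q$ is an affine function of $e_0$ with bounded coefficients, $\mathrm{av}|qw|\le C\hat w$. We have $|q|\ge\theta^2$ except at $O(\theta n)$ sites, and on those we use Cauchy–Schwarz. ∎

Two copies of the chain are *linearly coupled* if they use the same $\lambda$ at each move. The next lemma gives conditions under which a linear statistic of the two copies differs by a nearly deterministic amount.

Let $\chi$ be a fixed vector with $0\le\chi\le K$ and $\mathrm{av}\,\chi=1$. Start $v_t$ from $v_0\sim\sigma$, start $u_t$ from $u_0=\chi v_0$, and couple them linearly. The average $Z=\mathrm{av}\,u_t$ is conserved, and $u_t/Z$ is a copy of the chain. We have $Z\le K$, $\mathbb EZ=1$ and $\mathrm{Var}\,Z\le K/n$. For a schedule of length $N$, put
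$$\mathrm{err}(g)=\langle g,u_N-v_N\rangle-\langle g,M(\chi-1)\rangle .$$

**Lemma 2.** *(a) For every $g$, $\ \mathbb E\,\mathrm{err}(g)^2\le2K^2\|g\|^2$.*

*(b) Write $M=BA$, where $A$ is the matrix of the first $\tau$ moves and $B$ that of the rest. If $\chi$ is unimodal and $\max|g|\le2/\sqrt n$, then*
$$\mathbb E\,\mathrm{err}(g)^2\le CK^2\eta^{1/10},\qquad\text{where }\ \eta=\|A^{\mathsf T}\Phi\|+\|B^{\mathsf T}g\|+n^{-1/2}.$$

*Proof.* A move replaces two adjacent entries of $u_t/v_t$ by a common value between them. So this ratio stays in $[0,K]$, and $w_t=u_t-v_t$ satisfies $|w_t|\le Kv_t$. Define $g_N=g$ and $g_{t-1}=P_tg_t$, and put
$$\delta_t=g_t(k_t-1)-g_t(k_t),\qquad \mu_t=w_{t-1}(k_t-1)+w_{t-1}(k_t).$$
Then $\langle g_t,w_t\rangle$ is a martingale with increments $(\lambda_t-\frac12)\delta_t\mu_t$. Hence
$$\mathbb E\,\mathrm{err}(g)^2\le K^2\|g_0\|^2+\frac1{12}\sum_t\delta_t^2\,\mathbb E\mu_t^2 .\tag{1}$$
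Since $\mathbb E\mu_t^2\le8K^2$ and $\delta_t^2=2(\|g_t\|^2-\|g_{t-1}\|^2)$, part (a) follows.

For (b) we may assume $\eta\le1$. The first term of (1) and the terms with $t\le\tau$ total at most $2K^2\|B^{\mathsf T}g\|^2\le 2K^2\eta^2$.

Now apply (a) to the first $\tau$ moves, testing against a constant vector and the columns of $\Phi$. This gives $\mathbb E\hat w_\tau\le CK\eta$. The ratio $u_\tau/v_\tau$ is unimodal, so Lemma 1 applies to $w_\tau$. With $\theta=\eta^{2/5}$ it yields
$$\mathbb E\,\mathrm{av}|w_\tau|\le CK\eta^{1/5}.$$
Set $z_\tau=\mathbb E|w_\tau|$ and $z_t=P_tz_{t-1}$ for $t>\tau$. Then $\mathbb E|w_t|\le z_t$, and
$$\langle g_t^2,z_t\rangle-\langle g_{t-1}^2,z_{t-1}\rangle=\tfrac14\delta_t^2\big(z_{t-1}(k_t-1)+z_{t-1}(k_t)\big).$$
Summing, we get
$$\sum_{t>\tau}\delta_t^2\,\mathbb E|\mu_t|\le4\langle g^2,z_N\rangle\le CK\eta^{1/5}.$$
Also $\sum_t\delta_t^2\,\mathbb E|\mu_t|^3\le CK^3$. By Cauchy–Schwarz, the terms of (1) with $t>\tau$ total at most $CK^2\eta^{1/10}$. ∎

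## 3 Odd Dots, Then Even Dots

The *odd–even scan* moves the odd dots of $\{1,\dots,n\}$ in increasing order, then the even ones, and repeats.

**Theorem 1.** *For fixed $s$, $\ \limsup_n d_n(T)\le\mathrm{erf}(\frac12e^{-s/2})$. The bound is attained by an odd–even scan preceded and followed by $O(n^3/\log n)$ other moves.*

We need two lemmas. The first is the two-phase coupling of [11], run in a fixed order.

**Lemma 3.** *Consider a block of $\ell$ gaps whose end dots are held fixed. From any start, $O(\ell^2\log\ell)$ left-to-right sweeps bring the interior dots within total variation distance $O(\ell^{-2})$ of uniform.*

*Proof.* Scale the block to length 1, and couple the positions $x$ linearly with a stationary copy $y$. After dot $k$ moves, $\mathbb E|x_k-y_k|$ is at most the average of its values at $k\pm1$. So a sweep improves a bound $\mathbb E|x_k-y_k|\le a\sin(\pi k/\ell)$, valid for all $k$, by the factor $\cos(\pi/\ell)$. We may start with $a=\ell$. After $O(\ell^2\log\ell)$ sweeps, all differences are at most $\ell^{-10}$, except with probability $\ell^{-2}$.

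Make one more sweep, coupling each move maximally. If the earlier moves succeeded, then the left neighbors agree and the right neighbors differ by at most $\ell^{-10}$. The interval available in $y$ has length at least $\ell^{-5}$, except with probability $\ell^{-4}$. Thus each move is the first to fail with probability $O(\ell^{-4})$. ∎

**Lemma 4.** *Let $M$ be the matrix of $t$ moves of the odd–even scan, where $T/2-O(n^3)\le t\le T$. There is $b\sim e^{-\gamma t}$ such that, uniformly over sites $i$ and arcs $J$,*
$$\sum_{x\in J}M_{xi}=\frac{|J|}n+b\sum_{x\in J}(\Phi\Phi^{\mathsf T})_{xi}+O\Big(\frac{\log^2n}n\Big).$$

*Proof.* Column $i$ of $M$ is the law of a walker who starts in gap $i$ and, whenever a move involves its gap, picks one of the two gaps involved at random. Between successive moves of a dot, both of its neighbors are moved. Therefore the dots that move the walker perform a simple random walk, with displacement $S_j$ after $j$ steps.

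Step $j$ occurs at time $nj/2+O(n+|S_j|)$. For even $n$, this is because there is one step in each half-round. For odd $n$ we have $k_t\equiv2t-1 \pmod n$, so a step $\pm1$ takes time $(n\pm1)/2$.

Put $j_0=\lfloor2t/n\rfloor$. By Hoeffding's inequality, $\max_{j\le2j_0}|S_j|\le n\log^2n$ except with probability $o(1/n)$. On that event the walker ends within $O(\log^2n)$ sites of $i+S_{j_0}$.

Finally, working modulo $n$,
$$\Pr(i+S_{j_0}\in J)=\frac1n\sum_{-n/2<l\le n/2}\cos^{j_0}\!\Big(\frac{2\pi l}n\Big)\sum_{x\in J}\cos\frac{2\pi l(x-i)}n .$$
The terms $l=0,\pm1$ are the stated main terms, with $b=\cos^{j_0}(2\pi/n)$. Those with $2\le|l|\le n/4$ total $O(e^{-4\gamma t})=O(1/n)$. For the remaining $l$, the inner sums are bounded and the absolute values of the cosine powers have bounded sum, so these also total $O(1/n)$. The same formula shows that moving the ends of $J$ by $O(\log^2n)$ changes the probability by $O(\log^2n/n)$. ∎

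*Proof of Theorem 1.* Let $K=\lceil\log n\rceil$. Mark $2K$ dots with labels spaced as evenly as possible, and color them alternately red and blue, with dot $0$ red. A *red phase* holds the red dots fixed and applies Lemma 3 to the $K$ blocks between them. A *blue phase* is defined likewise. Each takes $O(n^3/\log n)$ moves.

Our schedule consists of a red phase, $N$ moves of the odd–even scan, a red phase and a blue phase. Here $N=T-O(n^3/\log n)$ is chosen to make the total $T$. At a cost of $o(1)$ in distance, we may suppose that each phase randomizes its blocks perfectly. All estimates below are uniform in the starting state.

Let $I_1,\dots,I_K$ be the blocks of gaps between red dots, with initial total lengths $np_1,\dots,np_K$. Put $\chi_j=(n/|I_j|)\mathbf 1_{I_j}\le2K$. The state after the first phase can be written as
$$\sum_jp_j\,\frac{\chi_jv_0}{Z_j},\qquad v_0\sim\sigma,\quad Z_j=\mathrm{av}(\chi_jv_0).$$
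Let $u$ be the state after the scan, which we couple linearly with $v_t$. Take $b$ from Lemma 4 with $t=N$, and define
$$\chi^*=1+b\,\Phi\Phi^{\mathsf T}\sum_jp_j\chi_j,\qquad u^*=\frac{\chi^*v_N}{\mathrm{av}(\chi^*v_N)} .$$
The rows of $\Phi$ have norm $\sqrt{2/n}$, so
$$a:=\|\chi^*-1\|\le b\sqrt{2n}=\sqrt2e^{-s/2}+o(1),\qquad \max|\chi^*-1|=O(n^{-1/2}).$$

We first compare $u^*$ with $\sigma$. Their distance is at most that between the exponential vectors $\chi^*y$ and $y$. This equals $\mathbb E(1-e^\Lambda)_+$, where
$$\Lambda=\sum_i\big[(1-1/\chi^*(i))\,y(i)-\log\chi^*(i)\big].$$
By the central limit theorem, $\Lambda$ is asymptotically normal with mean $-a^2/2$ and variance $a^2$. So the distance is at most
$$\mathrm{erf}\big(a/\sqrt8\big)+o(1)\le\mathrm{erf}(\tfrac12e^{-s/2})+o(1).$$
Further moves cannot increase it. It remains to show that the last two phases can make $u$ and $u^*$ coalesce with probability $1-o(1)$.

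For each arc $J$ of gaps running from dot $0$ to a red dot, let $g_J=n^{-1/2}(\mathbf 1_J-|J|/n)$. Split the scan into parts with matrices $A$ and $B$ at a multiple of $n$ nearest to $N/2$. By Lemma 4, every column of $A$ or $B$ gives every arc its uniform probability, up to $O(n^{-1/4})$. Hence $\|B^{\mathsf T}g_J\|=O(n^{-1/4})$. Integrating over the superlevel sets of the columns of $\Phi$ gives $\|A^{\mathsf T}\Phi\|=O(n^{-1/4})$ as well.

By Lemma 2(b) and Chebyshev's inequality, the following hold for all $j$ and $J$ with probability $1-o(1)$:

- for the start $\chi_jv_0$, we have $|\mathrm{err}(g_J)|\le n^{-1/100}$;
- $|\langle g_J,v_N\rangle|\le n^{1/10}$ and $|\langle g_J(\chi^*-1),v_N-1\rangle|\le n^{-1/3}$;
- $Z_j$ and $\mathrm{av}(\chi^*v_N)$ are within $n^{-1/3}$ of 1.

Evaluating $\langle g_J,M\chi_j\rangle$ by Lemma 4, we find that $\langle g_J,u\rangle$ and $\langle g_J,u^*\rangle$ both equal
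$$\langle g_J,v_N\rangle+\langle g_J,\chi^*\rangle+O(n^{-1/100}).$$
So if dot $0$ is placed at the origin in both configurations, corresponding red dots are within $\Delta=O(n^{49/100})$ of each other. Also, by Chebyshev's inequality, every block has length at least $n/(2K)$ with probability $1-o(1)$.

The red phase puts each blue dot at $x+L\beta$, where $x$ and $L$ are the left end and length of its block. The variable $\beta$ has a Beta density $f$ with both parameters of order $n/K$. This density is unimodal with maximum $O(\sqrt{n/K})$, so $\int|f'|=O(\sqrt{n/K})$. The derivatives of the density of $x+L\beta$ with respect to $x$ and $L$ thus have $L^1$ norm $O(\sqrt{n/K}/L)$.

We can therefore match all $K$ blue dots, except with probability $O(K\Delta\sqrt{K/n})=o(1)$. The blue phase then matches every dot. ∎

## 4 Three Walkers on a Circle

For a lower bound we must show that no schedule damps both of the lowest Fourier modes too quickly. We do this by bounding
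$$D=\det(\Phi^{\mathsf T}M\Phi).$$

**Theorem 2.** *For $n\ge6$, every schedule of length $N$ satisfies*
$$D\ge\Big(1-\frac3n\Big)^8\exp\Big(-\frac{8\pi^2N}{n(n-3)^2}\Big).$$
*In particular, the norm of $M$ on vectors of sum zero is at least the square root of this bound.*

*Proof.* Regard $e_0$ as a regular polygon and let $e_t=P_te_{t-1}$, so that each move sends two adjacent vertices to their midpoint. Let $[x,y,z]_t$ be the determinant with rows $(1,e_t(x))$, $(1,e_t(y))$, $(1,e_t(z))$, which is twice a signed area. For a three-element set $X\subset\mathbb Z_n$, let $H_t(X)$ be this determinant with the elements taken in cyclic order. It is well defined because a cyclic permutation of three rows is even. If the cyclic spacings of $X$ are $d_1,d_2,d_3$, then
$$H_0(X)=4\prod_j\sin(\pi d_j/n).$$

Consider move $t$, with $k=k_t$. The sets containing exactly one of $k-1$ and $k$ fall into *$k$-pairs* $\{X,X'\}$, where $X'$ is $X$ with $k-1$ replaced by $k$. The move averages the two values of $H$ in each $k$-pair. It sets $H$ to zero on sets containing both sites, and changes nothing else. Thus $0\le H_t\le4$, and $H$ evolves by the transition rule of three walkers who are killed when a move involves two of them. The Cauchy–Binet formula gives
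$$\sum_XH_0(X)H_N(X)=\frac{n^3}4D .\tag{2}$$

We now choose a test distribution which keeps the walkers apart. Fix an integer $R\ge1$ with $m=n-3R\ge3$. (This theorem needs only $R=1$; larger $R$ will be used later.) Put
$$\psi(X)=\prod_j\sin\frac{\pi(d_j-R)}m=\frac14\sum_j\sin\frac{2\pi(d_j-R)}m$$
if every $d_j\ge R$, and $\psi(X)=0$ otherwise.

Formula (2), for the empty schedule on a cycle of length $m$, gives $\sum_X\psi(X)^2=\frac nm\cdot\frac{m^3}{64}$. Hence $\nu=64\psi^2/(nm^2)$ is a probability distribution. It vanishes on sets containing two adjacent sites.

The function $(a+b)\sin\frac{\pi a}{a+b}$ is nonnegative, concave and homogeneous of degree one on $a,b\ge0$, so it is non-decreasing in each variable. It follows that $m\sin\frac{\pi(d_j-R)}m\le n\sin\frac{\pi d_j}n$ on the support of $\nu$, whence
$$\nu\le\frac4{n^3}\Big(\frac nm\Big)^8H_0^2 .\tag{3}$$

By induction, $H_t>0$ on the support of $\nu$. We may therefore define
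$$W_t=\sum_X\nu(X)\log H_t(X).$$
By Jensen's inequality, the left side of (2) is at least $\exp\sum\nu\log(H_0H_N/\nu)$. With (3), this gives
$$D\ge(m/n)^8\,e^{W_N-W_0}.\tag{4}$$

It remains to see how much one move can lower $W$. For a $k$-pair of positive mass $\bar\nu=\nu(X)+\nu(X')$, put
$$p=\frac{\nu(X)}{\bar\nu},\qquad q=\frac{H_{t-1}(X)}{H_{t-1}(X)+H_{t-1}(X')}.$$
The pair contributes
$$-\bar\nu\big(p\log2q+(1-p)\log2(1-q)\big)=\bar\nu\big(\mathrm{KL}(p,q)-\mathrm{KL}(p,\tfrac12)\big)$$
to $W_t-W_{t-1}$, where KL is the relative entropy of two Bernoulli distributions. The two-point inequality [4] states that
$$\mathrm{KL}(p,\tfrac12)\le\big(\sqrt p-\sqrt{1-p}\big)^2.$$
(In the variable $x=|2p-1|$, both sides vanish at 0, and their derivatives satisfy $\operatorname{artanh}x\le x/\sqrt{1-x^2}$.) So the negative terms total at most
$$\sum_{k\text{-pairs}}\big(\sqrt{\nu(X)}-\sqrt{\nu(X')}\big)^2 .\tag{5}$$

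By rotational symmetry, (5) does not depend on $k$. To evaluate it, take $X$ in the support of $\psi$, and let $Y$ range over the six sets obtained by moving one element of $X$ by one site. The second expression for $\psi$ gives
$$\sum_Y\big(\psi(X)-\psi(Y)\big)=8\sin^2(\pi/m)\,\psi(X).$$
Multiplying by $\psi(X)$ and summing, we see that the sum of (5) over all $k$ is $8\sin^2(\pi/m)$. Hence, whichever dot is moved,
$$W_t-W_{t-1}\ge-\frac{8\pi^2}{nm^2}+L_t,\qquad\text{where }\ L_t=\sum_{k_t\text{-pairs}}\bar\nu\,\mathrm{KL}(p,q)\ge0 .\tag{6}$$
Taking $R=1$ in (4) and (6) proves the theorem. ∎

A first consequence is that the leading term of Theorem 1 is best possible even for random schedules, such as that of the chain in [12].

**Theorem 3.** *Let $n\ge 6$ and $-\log n\le s\le0$. Suppose that a schedule of length $T$ is drawn from any distribution, independently of the start and of the variables $\lambda_t$. Then, for some start, the final state has total variation distance at least $1-Ce^{s/3}$ from $\sigma$.*

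*Proof.* Let $\omega$ be an independent uniformly random unit vector in the plane. Start from $\chi v_0/Z$, where $\chi=1+\sqrt{n/2}\,\Phi\omega\in[0,2]^n$. Given $\omega$ and the schedule, Lemma 2(a) shows that $\Phi^{\mathsf T}u_T$ has mean $\sqrt{n/2}\,\Phi^{\mathsf T}M\Phi\omega$ and bounded variance.

By Theorem 2, the larger singular value of $\Phi^{\mathsf T}M\Phi$ is at least $ce^{-s/2}/\sqrt n$. The component of $\omega$ along the corresponding singular vector has size at least $e^{s/3}$, except with probability $Ce^{s/3}$. Since $Z\le2$, Chebyshev's inequality shows that the final state $u_T/Z$ satisfies
$$\|\Phi^{\mathsf T}u_T/Z\|\ge ce^{-s/6}$$
with probability at least $1-Ce^{s/3}$. Under $\sigma$ this event has probability at most $Ce^{s/3}$. Some fixed start makes the event at least as likely as our random start does. ∎

## 5 No Schedule Does Better

**Theorem 4.** *For fixed $s$, $\ \liminf_n d_n(T)\ge\mathrm{erf}(\frac12e^{-s/2})$.*

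Theorem 2 provides a Fourier coefficient with the right mean. To control its distribution by Lemma 2(b), we need each half of the schedule to damp both lowest modes. This is not automatic, since a schedule could spend one half on the sine and the other on the cosine. We show that a schedule which nearly attains the bound of Theorem 2 cannot behave in this way.

In the next two lemmas we consider a sequence of schedules of length $T$, with $n\to\infty$, for which
$$D=O(1/n).\tag{7}$$
Unless stated otherwise, $R=1$. By (4), (6) and (7), $\sum_tL_t=O(1)$. Call time $t$ *good* if $L_{t+1}\le n^{-3}(\log n)^{-1/2}$. All but $o(T)$ times are good.

For nonnegative random variables, write $U\asymp V$ if for each $\eta>0$ there is a $C$ such that
$$\Pr(0<U/C\le V\le CU)\ge1-\eta$$
for all large $n$ and all good $t$. A variable which is comparable in this sense to an independent copy of itself is comparable to its median.

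**Lemma 5.** *Assume (7), and let $y,z,w$ be independent uniform sites. There are numbers $h_t>0$ such that $|[y,z,w]_t|\asymp h_t$ at good times.*

*Proof.* Let $k=k_{t+1}$, and drop the subscript $t$. Put
$$r_{yz}=\frac{[k-1,y,z]-[k,y,z]}{[k-1,y,z]+[k,y,z]},\qquad\omega_y=\cot\frac{\pi(y-k)}n .$$
Thus $r_{yz}=2q-1$ for the $k$-pair determined by $y$ and $z$. If $k,y,z$ are at least $\alpha n$ apart, for fixed $\alpha>0$, then the product formula for $\psi$ gives
$$\bar\nu\ge cn^{-3},\qquad 2p-1=\frac\pi n(\omega_y+\omega_z)+O(n^{-2}).$$
Since $t$ is good and $\mathrm{KL}(p,q)\ge2(p-q)^2$, the sum of $(p-q)^2$ over these pairs is $o(1)$. As $\alpha$ is arbitrary,
$$nr_{yz}-\pi(\omega_y+\omega_z)\to0\quad\text{in probability,}$$
uniformly over good times. The variables $\omega_y,\omega_z,\omega_w$ converge in law to independent Cauchy variables. Hence
$$|r_{yz}|\asymp1/n,\qquad|r_{yz}-r_{zw}|\asymp1/n .\tag{8}$$

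Let $Y_y=[k-1,k,y]\ge0$. The numerator of $r_{yz}$ equals $Y_z-Y_y$, so (8) shows that $Y_y>0$ with probability $1-o(1)$. Apply an affine map of determinant one which sends $e(k-1)$ and $e(k)$ to $(-\frac12,0)$ and $(\frac12,0)$. When $Y_y>0$, the point $e(y)$ becomes $(\xi_yY_y,Y_y)$ for some $\xi_y$. With $\zeta_y=1/Y_y$, direct calculation gives
$$\zeta_y-\zeta_z=2r_{yz}(\xi_y-\xi_z),\tag{9}$$
$$[y,z,w]=2Y_yY_zY_w\,(\xi_y-\xi_z)(\xi_z-\xi_w)(r_{yz}-r_{zw}).\tag{10}$$

Adding (9) around the triangle $y,z,w$ yields
$$(r_{yz}-r_{yw})(\xi_y-\xi_z)=(r_{yw}-r_{zw})(\xi_z-\xi_w).$$
By (8), $|\xi_y-\xi_z|\asymp|\xi_z-\xi_w|$. Using this twice compares $|\xi_y-\xi_z|$ with an independent copy, and so with its median $\kappa$. Then (9) gives $|\zeta_y-\zeta_z|\asymp\kappa/n$.

The $\zeta$'s are positive, so $\Pr(\zeta_y\le a)^2\le\Pr(|\zeta_y-\zeta_z|\le a)$ for every $a$. Thus $\kappa/(n\zeta_y)$ is bounded in probability, and so is
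$$\zeta_z/\zeta_y\le1+|\zeta_y-\zeta_z|/\zeta_y.$$
By symmetry $Y_y\asymp Y_z$. Every factor in (10) is now comparable in absolute value to a deterministic number. ∎

**Lemma 6.** *Assume (7), and write $M=BA$, where $A$ is the matrix of the first $\lfloor T/2\rfloor$ moves. Then $\|A^{\mathsf T}\Phi\|+\|B^{\mathsf T}\Phi\|\to0$.*

*Proof.* It suffices to show that $\|A\Phi\|\to0$. Indeed, the reversed schedule has the same $D$, so the same argument gives $\|B^{\mathsf T}\Phi\|\to0$. Each coordinate of $A^{\mathsf T}e_0$ is a bounded unimodal vector $w$ of sum zero, with $\hat w\le\|\Phi^{\mathsf T}A\Phi\|\le\|A\Phi\|$. So Lemma 1 then gives $\|A^{\mathsf T}\Phi\|\to0$.

Suppose instead that, along a subsequence, one coordinate $f_t$ of $e_t$ satisfies $\mathrm{av}f_t^2\ge\delta>0$ at time $\lfloor T/2\rfloor$, and hence at all earlier times. Note that $|f_t|\le1$ and $\mathrm{av}f_t=0$. We will show that the values of $f$ keep three walkers apart for so long that (7) fails.

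*The values of $f$ are spread out.* We claim that there is $\eta>0$ such that, for large $n$, every good $t\le T/2$ and every $a\in[-1,1]$, the set $S=\{|f_t-a|\le\eta\}$ has density less than $1/20$.

The set $S'=\{(f_t-a)^2\ge\delta/2\}$ has density at least $\delta/8$. If $S$ has density at least $1/20$, then Lemma 5 provides $x,y,z\in S$ and $w\in S'$ for which all four triangles have determinants between $h_t/C$ and $Ch_t$ in absolute value. Here $C$ does not depend on $\eta$. The $4\times4$ matrix with rows $(f_t-a,1,e_t)$ at these four sites is singular. Expanding along its first column gives $\sqrt{\delta/2}\le3\eta C^2$, which is false for small $\eta$. This proves the claim.

*Typical areas shrink too slowly.* Fix an integer $J\ge120/\eta^2$, and choose a good time in each interval $[8^{-j}T,\,2\cdot8^{-j}T]$, for $1\le j\le J+1$. Two consecutive choices $t_1<t_2$ satisfy
$$\mathrm{av}f_{t_1}^2-\mathrm{av}f_{t_2}^2\le1/J,\qquad t_1\le t_2/4,\qquad t_2\ge8^{-J}T .$$

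By (3), $W_0\ge-C$, so (6) gives $W_{t_1}\ge-2\gamma t_1-C$. Apply Markov's inequality to $\log(4/H_{t_1})\ge0$. It shows that $H_{t_1}\ge ce^{-4\gamma t_1}$ on a set of $\nu$-measure at least $\frac12$. Since $\nu\le Cn^{-3}$, this set has density bounded below, and Lemma 5 gives
$$h_{t_1}\ge ce^{-4\gamma t_1}\ge ce^{-\gamma t_2}.$$

Start three independent walkers at uniform sites at time $t_2$, and run the schedule backward to time $t_1$. Each walker picks one of the two gaps at random whenever a move involves it. The walkers remain independent and uniform. The value of $f_t$ at a walker's site is a martingale, whose total increment has variance $\mathrm{av}f_{t_1}^2-\mathrm{av}f_{t_2}^2\le1/J$.

By the claim, the three initial values differ pairwise by more than $\eta$, except with probability $3/20$. By Kolmogorov's inequality, none of them ever moves $\eta/2$ from its initial value, except with probability $12/(J\eta^2)\le1/10$. So with probability at least $3/4$ the three values stay distinct. In that case no move involves two walkers, because $f_t(k_t-1)=f_t(k_t)$.

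By Lemma 5, with probability at least $1/2$ the walkers both survive and end on a set with $H_{t_1}\ge ch_{t_1}$. For at least a quarter of the starting triples, this event has conditional probability at least $1/4$. But $H_{t_2}$ of the starting triple is the conditional expectation of $H_{t_1}$ of the final triple, counted as zero if the walkers are killed. A further use of Lemma 5 gives
$$h_{t_2}\ge ch_{t_1}\ge ce^{-\gamma t_2}.$$

*All well-separated triples have large area.* Fix a small $\alpha>0$, and let $x,y,z$ be in cyclic order with spacings exceeding $\alpha n$. Choose $x^-$ and $x^+$ uniformly from the $\lfloor\alpha n/3\rfloor$ sites just before and just after $x$, respectively. Choose $y^\pm$ and $z^\pm$ likewise, all independently. By Lemma 5, some choice has $[x^\pm,y^\pm,z^\pm]_{t_2}\ge c_\alpha h_{t_2}$ for all eight sign patterns.

The function $[\,\cdot\,,y,z]_{t_2}$ vanishes at $y$. It is also unimodal, since it is an affine function of $e_{t_2}$ and so arises from an affine function of $e_0$ by adjacent averagings. Its value at $x$ is therefore at least the smaller of its values at $x^-$ and $x^+$. Applying this in each of the three variables gives
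$$[x,y,z]_{t_2}\ge c_\alpha h_{t_2}\ge c'_\alpha e^{-\gamma t_2}.$$

Now change the test distribution, taking $R=\lceil\alpha n\rceil$. The last bound holds on its whole support, so $W_{t_2}\ge-\gamma t_2-C_\alpha$. Apply (6) from time $t_2$ onward, and then (4), noting that $W_0\le\log4$. For large $n$ we obtain
$$\log D\ge-\gamma t_2-\frac{2\gamma(T-t_2)}{(1-4\alpha)^2}-C_\alpha .$$
As $t_2\ge8^{-J}T$, a small enough $\alpha$ makes the right side at least $-(2-c)\gamma T-C_\alpha$ for some $c>0$. Then $nD\to\infty$, contradicting (7). ∎

*Proof of Theorem 4.* Take any sequence of schedules of length $T$. Fix $0<\theta<1$, let $I$ be an arc of $\lceil\theta n\rceil$ sites, and let $U$ be the circulant matrix whose columns are the rotations of $(n/|I|)\mathbf 1_I$. Then $U\Phi=n\beta_n\Phi O$ for a plane rotation $O$, where
$$\beta_n\to\beta=\frac{\sin\pi\theta}{\pi\theta}.$$
In the Frobenius norm,
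$$\frac1n\|\Phi^{\mathsf T}MU\|_F^2\ge\frac1n\|\Phi^{\mathsf T}MU\Phi\|_F^2=n\beta_n^2\|\Phi^{\mathsf T}M\Phi\|_F^2\ge2n\beta_n^2D .$$
So there are a column $\chi$ of $U$ and a unit vector $g$ in the span of $\Phi$ such that, by Theorem 2,
$$a:=\langle g,M\chi\rangle\ge\beta_n\sqrt{2nD}\ge a_0-o(1),\qquad\text{where }a_0=\sqrt2\,\beta e^{-s/2}.$$

Start the chain from $\chi v_0/Z$ as in Lemma 2, and note that $Z\to1$ in probability. The vector $g$ has sum zero and $\max|g|\le\sqrt{2/n}$. By the central limit theorem, $\langle g,v_T\rangle$ converges in law to a standard normal variable $G$.

By passing to subsequences, we may suppose that either $nD\to\infty$ or (7) holds. In the first case $a\to\infty$, and Lemma 2(a) shows that the distance of the schedule tends to 1.

In the second case, Lemmas 6 and 2(b) give
$$\langle g,u_T\rangle-\langle g,v_T\rangle-a\to0\quad\text{in probability.}$$
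Consider the event that the state has inner product greater than $a_0/2$ with $g$. For our chain it has probability at least $\Pr(G>-a_0/2)-o(1)$. Under $\sigma$ its probability tends to $\Pr(G>a_0/2)$. Since a random start is no farther from $\sigma$ than the worst fixed start, the distance of the schedule is at least
$$\Pr(|G|<a_0/2)-o(1)=\mathrm{erf}\big(\tfrac12\beta e^{-s/2}\big)-o(1).$$
Letting $\theta\to0$ completes the proof. ∎

We remark that the test vector $g$ in this last proof depends on the schedule. This is why we obtain the exact limit for deterministic schedules only. We do not know whether averaging over a random schedule can improve the coefficient of $n^3$; by Theorem 3, it cannot improve the coefficient of $n^3\log n$.
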